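\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\newtheorem{algorithm}[proposition]{Algorithm}
\newenvironment{proof}{{\noindent\em Proof.}}{\hfill$\Box$\par\vspace{3mm}}
\newcommand{\off}{{\rm off}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\spn}{{\rm span}}
\newcommand{\rel}{{\rm rel}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\wh}{\widehat}

\begin{document}
\title{\bf Quadratic Convergence of the One-Sided Cyclic Jacobi Method for the
Quaternion SVD beyond the Frobenius Norm Condition}
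\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we enlarge the region in which the one-sided row-cyclic Jacobi
method is known to converge quadratically. Let $A$ be a real, complex or
quaternion matrix with $n$ columns. Let $\Lambda$ be a diagonal matrix of its
squared singular values, with equal values adjacent, and let $g$ be the least
gap between distinct values. The classical theory needs the off-diagonal part
of $A^*A$ to have Frobenius norm $O(g)$. We need only that each block of
$A^*A-\Lambda$, in the partition by multiplicities, has spectral norm at most
$\eps\le g/(60(1+\ln n))$. One sweep then multiplies both $\eps$ and the
off-norm by $O(\eps g^{-1}\ln n)$, whatever the multiplicities. This improves
the radius and the contraction factor by up to order $n/\ln n$. Examples show
that neither the logarithm in the contraction factor nor the adjacency
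assumption can be dropped.
\end{abstract}

\vspace{3mm}
{\bf Keywords.} Quaternion matrix; singular value decomposition; cyclic Jacobi
method; quadratic convergence; multiple singular values

\vspace{3mm}
{\bf AMS subject classifications.} 65F15, 15A18, 15B33

\section{Introduction}\label{sec1}
Every quaternion matrix has a singular value decomposition (SVD) \cite{Z97},
and this factorization is widely used for color images and multichannel
signals. One-sided Jacobi methods compute it by rotating pairs of columns of
$A$ until $B=A^*A$ is nearly diagonal. In \cite{LS07}, Le Bihan and Sangwine
gave such a method in quaternion arithmetic. In \cite{MB18}, Ma and Bai gave a
real structure-preserving method with the row-cyclic ordering. Let $\off(B)$
be the Frobenius norm of the off-diagonal part of $B$, let $g$ be the least
gap between distinct eigenvalues, and let $B'$ be the Gram matrix one sweep
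later. Their main result \cite[Theorem 3.10]{MB18} reads
\begin{equation}\label{eq:old}
\off(B)<\frac g8\quad\Longrightarrow\quad
\off(B')\le\frac{5\sqrt2}{3}\cdot\frac{\off(B)}{g}\cdot\off(B).
\end{equation}

Estimates of this kind have a long history. Simple eigenvalues were treated by
Henrici \cite{H58}, Sch\"onhage \cite{S61} and Wilkinson \cite{W62}. In
\cite{vK66}, van Kempen considered multiple eigenvalues. His proof was
corrected by Hari \cite{H91}, whose sharp bounds assume that the diagonal
entries belonging to one eigenvalue are adjacent. Some such assumption is also
needed in (\ref{eq:old}); see Example \ref{ex:2}. In \cite{M00}, Mateja\v{s}
obtained a bound with the scaled off-norm and the relative gap. In \cite{H25},
Hari treated the de Rijk strategy, and Zhang and Bai \cite{ZB22} applied bounds
like (\ref{eq:old}) to mixed precision preconditioning. Changing the pivot
strategy can raise the order of convergence \cite{M95,RH93} or exploit the
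individual gaps \cite{SN26}. As far as we know, all quadratic convergence
estimates for the row-cyclic method need the Frobenius off-norm, or its scaled
version, to be at most a constant multiple of a gap. When the off-diagonal
entries have comparable size, the hypothesis of (\ref{eq:old}) forces each of
them to be $O(g/n)$.

In this paper, we leave the algorithm unchanged and weaken the hypothesis. Let
$\Lambda$ be a diagonal matrix of the eigenvalues of $B$ with equal values
adjacent. Partition $B-\Lambda$ by multiplicities, and let $\eps(B)$ be the
largest spectral norm of a block. For simple singular values this is the
largest modulus of an entry. We prove that
\begin{equation}\label{eq:new}
\eps(B)\le\frac{g}{60(1+\ln n)}\quad\Longrightarrow\quad
\left\{\begin{aligned}
\off(B')&\le\tfrac{10}{3}(1+\ln n)\,\frac{\eps(B)}{g}\,\off(B),\\
\eps(B')&\le 6(1+\ln n)\,\frac{\eps(B)^2}{g}.
\end{aligned}\right.
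\end{equation}
Thus $\off(B)$ may be of order $gn/\ln n$. The factor $\ln n$ is optimal in
both conclusions. We derive (\ref{eq:new}) from a theorem with absolute
constants, in which each block is weighed against the relevant gaps. That
theorem also gives a dimension-free spectral norm condition for bounded
multiplicities, a relative gap version for matrices of full column rank, and,
for sorted columns, (\ref{eq:old}) with worse absolute constants. To our
knowledge the theorem is new for real matrices as well.

The main difficulty lies in multiple singular values, because the rotations
between two large groups of columns must be controlled in the spectral norm. We
describe all of these rotations by one matrix, which solves a truncated Riccati
equation. The parametrization is Stewart's \cite{S73}, and the truncation is
estimated by the dyadic argument known from triangular projections \cite{KP70}.
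Measuring a perturbation against inverse gaps is customary in perturbation
expansions; see, e.g., \cite{KKSZ}.

The paper has four more sections. Section \ref{sec2} contains notation and three
lemmas. In section \ref{sec3} we recall the algorithm and prove the convergence
theorem. In section \ref{sec4} we analyze two examples, and section \ref{sec5}
concludes.

\section{Preliminaries}\label{sec2}
In this section, we define our measure of the distance to diagonal form and
prove some auxiliary estimates. For background on matrices over the quaternions
$\HH$ we refer to \cite{Z97}. Scalars multiply vectors from the right, and
$\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms.
Arithmetic is exact throughout.

Let $A\in\HH^{m\times n}$ with $m\ge n$. Let $\lambda_1,\ldots,\lambda_r$,
$r\ge2$, be the distinct eigenvalues of $B=A^*A$, listed in any fixed order,
with multiplicities $n_1,\ldots,n_r$. Put
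\[
\Lambda=\lambda_1I_{n_1}\oplus\cdots\oplus\lambda_rI_{n_r},\qquad
E=B-\Lambda=(E_{\al\be}),\quad E_{\al\be}\in\HH^{n_\al\times n_\be}.
\]
The assumption that $E$ is small therefore includes the adjacency assumption.
Let $g_\al=\min_{\be\ne\al}|\lambda_\al-\lambda_\be|$ and $g=\min_\al g_\al$.
Define $\Phi=(\phi_{\al\be})$ by $\phi_{\al\al}=0$ and
$\phi_{\al\be}=1/|\lambda_\al-\lambda_\be|$ for $\al\ne\be$.

We fix positive weights $w_1,\ldots,w_r$ and one of the following two choices:
\[
\|\cdot\|=\|\cdot\|_2,\quad L_\al=1+\lceil\log_2n_\al\rceil;
\qquad\mbox{or}\qquad \|\cdot\|=\|\cdot\|_F,\quad L_\al=1.
\]
A statement about $\|\cdot\|_*$ is meant both for $\|\cdot\|_*=\|\cdot\|$ and
for $\|\cdot\|_*=\|\cdot\|_F$. For an $r\times r$ matrix $M$ with nonnegative
entries, let $\wh M$ be the similar matrix with entries
$w_\al M_{\al\be}/w_\be$, and set
\begin{equation}\label{eq:kappa}
\mu_\al(M)=\max_\be\wh M_{\al\be},\qquad
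\kappa(M)=\max\Big\{\max_{\al,\ga}(\Phi\wh M)_{\al\ga},\
\max_\al\frac{L_\al\mu_\al(M)}{g_\al}\Big\}.
\end{equation}
Inequalities between such matrices are entrywise. Both $\mu_\al$ and $\kappa$
are monotone, subadditive and positively homogeneous. We write
$M(B)=(\|E_{\al\be}\|)$, and abbreviate $\mu_\al(M(B))$ and $\kappa(M(B))$ to
$\mu_\al(B)$ and $\kappa(B)$. For simple singular values and unit weights,
$\kappa(B)=\max_{\al,\ga}\sum_{\be\ne\al}|E_{\be\ga}|/|\lambda_\al-\lambda_\be|$.

The first lemma will control the fill-in caused by a sweep.

\begin{lemma}\label{lem:alg}
Let $M$ be symmetric with nonnegative entries, let $\kappa(M)\le k$, and let
$T=(\phi_{\al\be}M_{\al\be})$. Then
\[
\|T\|_2\le k,\qquad \mu_\al(TM+MT)\le2k\mu_\al(M),\qquad \kappa(TM+MT)\le4k^2.
\]
\end{lemma}
\begin{proof}
The sum of column $\ga$ of $\wh T$ is $(\Phi\wh M)_{\ga\ga}\le k$. Since $T$ is
symmetric and similar to $\wh T$, we get $\|T\|_2\le k$. The column sums also
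give $(\wh M\wh T)_{\al\ga}\le k\mu_\al(M)$ and
$(\Phi\wh M\wh T)_{\al\ga}\le k^2$. Moreover,
\[
(\wh T\wh M)_{\al\ga}=\sum_\be\wh M_{\al\be}\phi_{\al\be}\wh M_{\be\ga}
\le k\mu_\al(M).
\]
This proves the second claim. For the third it remains to show that
\[
(\Phi\wh T\wh M)_{\al\ga}
=\sum_{\be,\zeta}\phi_{\al\be}\phi_{\be\zeta}\wh M_{\be\zeta}\wh M_{\zeta\ga}
\le3k^2.
\]
For $\zeta\ne\al$, the triangle inequality gives
$\phi_{\al\be}\phi_{\be\zeta}\le\phi_{\al\zeta}(\phi_{\al\be}+\phi_{\be\zeta})$.
So these terms contribute at most
\[
\sum_\zeta\phi_{\al\zeta}\wh M_{\zeta\ga}
\big((\Phi\wh M)_{\al\zeta}+(\Phi\wh M)_{\zeta\zeta}\big)\le2k^2.
\]
The terms with $\zeta=\al$ contribute at most
$(\mu_\al(M)/g_\al)(\Phi\wh M)_{\al\al}\le k^2$.
\end{proof}

Next we show that the diagonal blocks of $E$ are of second order. We use the
Schur complement identity of Wilkinson \cite{W65}, as do \cite{vK66,MB18}.
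Here, however, $\|E\|_2$ may be much larger than $g$.

\begin{lemma}\label{lem:diag}
If $\kappa(B)\le k<1$ and $\rho=k/(1-k)$, then for every $\al$,
\[
\|E_{\al\al}\|\le\rho\,\mu_\al(B),\qquad
\|E_{\al\al}\|_F^2\le\rho^2\sum_{\be\ne\al}\|E_{\al\be}\|_F^2.
\]
\end{lemma}
\begin{proof}
Let $M=M(B)$ and $\Phi_\al=\diag(\phi_{\al1},\ldots,\phi_{\al r})$. The column
sums of $\Phi_\al\wh M$ are at most $k$. Hence
$P=\sum_{j\ge0}M(\Phi_\al M)^j$ converges to a symmetric matrix with
\begin{equation}\label{eq:P}
\sum_\be\phi_{\al\be}\wh P_{\be\al}\le\rho,\qquad
\wh P_{\al\be}\le\frac{\mu_\al(B)}{1-k}.
\end{equation}
Let $\widetilde E$ be $E$ without block row and column $\al$, let $C$ be block
column $\al$ of $E$ without $E_{\al\al}$, and let
$S=\bigoplus_{\be\ne\al}(\lambda_\be-\lambda_\al)^{-1}I_{n_\be}$. The spectral
norms of the blocks of $(S\widetilde E)^j$ are bounded by the entries of
$(\Phi_\al M)^j$. Thus the principal submatrix $S^{-1}+\widetilde E$ of
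$B-\lambda_\al I$ has the inverse $\sum_{j\ge0}(-S\widetilde E)^jS$. Its order
$n-n_\al$ is the rank of $B-\lambda_\al I$, so its Schur complement vanishes:
\[
E_{\al\al}=\sum_{\be\ne\al}E_{\al\be}V_\be,\qquad
V=(V_\be)=\sum_{j\ge0}(-S\widetilde E)^jSC.
\]
Here $\|V_\be\|_2\le\phi_{\al\be}P_{\be\al}=\phi_{\al\be}P_{\al\be}$. By
(\ref{eq:P}) and $\mu_\al(B)\le kg_\al$,
\[
\sum_{\be\ne\al}\frac{w_\be}{w_\al}\|V_\be\|_2\le\rho,\qquad
\frac{w_\al}{w_\be}\|V_\be\|_2\le\rho.
\]
The first of these bounds gives the first claim. Together they give
$\sum_\be\|V_\be\|_2^2\le\rho^2$, and the second claim follows by the
Cauchy--Schwarz inequality.
\end{proof}

Finally, we need truncated products. Let $L_1,L_2$ be the constants above for
two block sizes $n_1,n_2$. Consider a product
$C_1\cdots C_t\in\HH^{n_1\times n_2}$ in which $t_1$ summation indices are of
the first kind and run over $1,\ldots,n_1$, while the other $t_2=t-1-t_1$ are
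of the second kind and run over $1,\ldots,n_2$. Define
$\langle C_1\cdots C_t\rangle\in\HH^{n_1\times n_2}$ as follows. Its $(p,q)$
entry is the sum for $(C_1\cdots C_t)_{pq}$, with the indices of the first kind
restricted to values $\le p$ and those of the second kind to values $\le q$.

\begin{lemma}\label{lem:trunc}
For every $j$ we have
$\|\langle C_1\cdots C_t\rangle\|_*\le
L_1^{t_1}L_2^{t_2}\|C_j\|_*\prod_{i\ne j}\|C_i\|$.
\end{lemma}
\begin{proof}
If $\|\cdot\|=\|\cdot\|_F$, replace all entries by their moduli and drop the
restrictions. Now let $\|\cdot\|=\|\cdot\|_2$. For $1\le i,p\le n_1$, write
$i-1$ and $p-1$ with $L_1-1$ binary digits. The condition $i\le p$ splits into
$L_1$ disjoint cases. One is $i=p$. In each of the others, a specified digit is
$0$ for $i-1$ and $1$ for $p-1$, and all higher digits agree.

The indicator of each case can be written as $\mathbb E[\xi_i\zeta_p]$ with
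random variables $\xi_i,\zeta_p\in\{0,\pm1\}$. In the first case, attach
independent uniform signs to the indices. In the others, attach them to the
strings of higher digits, and multiply by the indicator of the required digit.
Choosing one of the cases uniformly at random, we obtain
$\mathbf 1_{i\le p}=L_1\mathbb E[\xi_i\zeta_p]$. The same holds for the second
kind with $L_2$. Using an independent copy for each summation index gives
\[
\langle C_1\cdots C_t\rangle
=L_1^{t_1}L_2^{t_2}\,\mathbb E[D_0C_1D_1C_2\cdots D_{t-1}C_tD_t],
\]
where the $D_i$ are diagonal with entries in $\{0,\pm1\}$, and $D_0$, $D_t$
collect the factors $\zeta_p$, $\zeta_q$. The claim follows by taking norms.
\end{proof}

\section{Convergence of the one-sided cyclic Jacobi algorithm}\label{sec3}
In this section, we prove the main theorem. We first restate one sweep of
\cite[Algorithm 3.8]{MB18} in quaternion notation.

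\begin{algorithm}\label{alg}\upshape
For $p=1,\ldots,n-1$ and $q=p+1,\ldots,n$, let $B=(b_{ij})$ be the current Gram
matrix. If $b_{pq}=0$, do nothing. Otherwise multiply columns $p,q$ of $A$ from
the right by
\begin{equation}\label{eq:G}
G=\begin{bmatrix}c&s\\-\bar s&c\end{bmatrix},\qquad c>0,\quad c^2+|s|^2=1,
\end{equation}
where $\tau=(b_{qq}-b_{pp})/(2|b_{pq}|)$, $t=1/(\tau\pm\sqrt{1+\tau^2})$ with
the plus sign exactly when $\tau\ge0$, $c=(1+t^2)^{-1/2}$ and
$s=tc\,b_{pq}/|b_{pq}|$.
\end{algorithm}

Each rotation annihilates $b_{pq}$ and has $c\ge1/\sqrt2$
\cite[Theorem 3.1 and Remark 3.3]{MB18}. In \cite{MB18} the rotations are
applied to the real counterpart $\Gamma_A\in\mathbb R^{4m\times4n}$ of $A$.
Since $\off(\Gamma_A^T\Gamma_A)=2\,\off(B)$, our contraction factors for
$\off(B)$ hold there unchanged.

We group the rotations by blocks. For $\al\le\be$, \emph{step $(\al,\be)$}
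consists of the pivots $(p,q)$, $p<q$, that lie in block $(\al,\be)$, taken by
rows. A sweep has the same result as the sequence of steps
\begin{equation}\label{eq:steps}
(1,1),(1,2),\ldots,(1,r),\ (2,2),\ldots,(2,r),\ \ldots,\ (r,r).
\end{equation}
Indeed, in both orderings the pivot $\{p,q\}$ precedes $\{p,q'\}$ whenever
$q<q'$. So one ordering is obtained from the other by exchanging consecutive
disjoint pivots, and such an exchange changes neither rotation. This is
Hansen's equivalence of orderings \cite{H63}.

The next theorem will give a closed form for a step with $\al<\be$. Denote the
unit vectors of $\HH^{n_1+n_2}$ by $e_1,\ldots,e_{n_1},f_1,\ldots,f_{n_2}$. For
$Y=(y_{ij})\in\HH^{n_1\times n_2}$ put
\[
x_i^q=e_i-\sum_{j\le q}f_j\bar y_{ij},\qquad z_j^p=f_j+\sum_{i\le p}e_iy_{ij}.
\]
Let $u_1^q,u_2^q,\ldots$ and $v_1^p,v_2^p,\ldots$ be the Gram--Schmidt
orthonormalizations of $x_1^q,x_2^q,\ldots$ and $z_1^p,z_2^p,\ldots$, with
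positive leading coefficients. Then $u_p^0=e_p$ and $v_q^0=f_q$. The $f$-part
of each $u_p^q$ and the $e$-part of each $v_q^p$ have length at most $\|Y\|_2$.

\begin{theorem}\label{thm:grid}
For $1\le p\le n_1$ and $1\le q\le n_2$ there is a matrix $G_{pq}$ of the form
{\rm(\ref{eq:G})}, with $|s|\le2\|Y\|_2$, such that
$[u_p^q,v_q^p]=[u_p^{q-1},v_q^{p-1}]G_{pq}$. The product of these rotations in
the planes $(e_p,f_q)$, taken by rows, is
\begin{equation}\label{eq:W}
W=\begin{bmatrix}I&Y\\-Y^*&I\end{bmatrix}
\begin{bmatrix}N_1&0\\0&N_2\end{bmatrix}
\quad\mbox{with}\quad \|N_1\|_2,\|N_2\|_2\le1.
\end{equation}
\end{theorem}
\begin{proof}
We have $(x_i^q)^*z_j^p=0$ for $i\le p$ and $j\le q$. So
$\mathcal U(p,q)=\spn\{x_1^q,\ldots,x_p^q\}$ and
$\mathcal V(p,q)=\spn\{z_1^p,\ldots,z_q^p\}$ are orthogonal complements in
$\mathcal H(p,q)=\spn\{e_1,\ldots,e_p,f_1,\ldots,f_q\}$. Hence $u_p^q,v_q^p$ is
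an orthonormal basis of the orthogonal complement $\mathcal P$ of
$\mathcal U(p-1,q)+\mathcal V(p,q-1)$ in $\mathcal H(p,q)$.

Let $u=u_p^{q-1}$ and $v=v_q^{p-1}$. The vector $u$ is orthogonal to
$\mathcal V(p,q-1)$ and to $f_q$. Thus $u^*x_i^q=u^*x_i^{q-1}$, which is zero
for $i<p$ and positive for $i=p$. Therefore $u\in\mathcal P$ and $u^*u_p^q>0$.
In the same way $v\in\mathcal P$ and $v^*v_q^p>0$. Also, $u$ lies in
$\mathcal H(p,q-1)$ and is orthogonal to $\mathcal U(p-1,q-1)$. So it lies in
$\mathcal V(p-1,q-1)+\spn\{e_p\}$, which is orthogonal to $v$.

It follows that $G_{pq}=[u,v]^*[u_p^q,v_q^p]$ is unitary with positive
diagonal, and hence of the form (\ref{eq:G}). Splitting $s=u^*v_q^p$ into its
$e$- and $f$-parts gives $|s|\le2\|Y\|_2$. By induction along the rows, the
accumulated product has the columns $u_p^{q-1},v_q^{p-1}$ in the pivot
positions just before $G_{pq}$ is applied. Its final columns are therefore the
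$u_p^{n_2}$ and the $v_q^{n_1}$, which gives (\ref{eq:W}). The $N_i$ are the
diagonal blocks of the unitary matrix $W$, so $\|N_i\|_2\le1$.
\end{proof}

We now choose $Y$ so that the $G_{pq}$ are the Jacobi rotations.

\begin{theorem}\label{thm:two}
Consider a Hermitian matrix
\[
\mathcal B=\begin{bmatrix}\lambda_1I_{n_1}+F_1&X\\
X^*&\lambda_2I_{n_2}+F_2\end{bmatrix},\qquad d=|\lambda_1-\lambda_2|>0.
\]
Suppose that $0\le k\le1/25$, $L_1L_2\|X\|^2\le k^2d^2$ and
$L_i\|F_i\|\le1.05k^2d$ for $i=1,2$. Apply the rotations of Algorithm
\ref{alg} to the pivots in $X$, by rows. Let $W=(W_{ij})$ be their product, and
let $X',F_1',F_2'$ be the corresponding parts of $W^*\mathcal BW$. Then
\[
\|W_{12}\|_2,\|W_{21}\|_2\le1.01\frac{\|X\|}{d},\qquad
\|X'\|_*\le6.4k^2\|X\|_*,\qquad
\|F_i'\|\le\|F_i\|+2.02\frac{\|X\|^2}{d}.
\]
\end{theorem}
\begin{proof}
We use only that each rotation has the form (\ref{eq:G}), has $c\ge1/\sqrt2$
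and annihilates its pivot. These properties survive a real shift and a nonzero
real scaling of $\mathcal B$, so we may take $\lambda_1=1$ and $\lambda_2=0$.
For $Y\in\HH^{n_1\times n_2}$ put
\[
Z=X+Y,\qquad H=F_1Y-YF_2-YX^*Y,\qquad\mbox{so that}\qquad
[I,-Y]\,\mathcal B\begin{bmatrix}Y\\I\end{bmatrix}=Z+H.
\]
On the ball $\|X+Y\|\le0.01\|X\|$ define
\[
\Psi(Y)=\sum_{i,j\ge0}\big\langle(-YY^*)^i(Z+H)(-Y^*Y)^j\big\rangle-Z.
\]
The truncation is applied to each monomial, with $Z$ kept as one factor. Row
indices of $Y$ are of the first kind and column indices are of the second.

On the ball we have $\|Y\|\le1.01\|X\|$. Hence $h=L_1L_2\|Y\|^2<0.0017$ and
\[
L_1\|F_1\|+L_2\|F_2\|+L_1L_2\|X\|\|Y\|\le3.11k^2.
\]
Each factor $YY^*$ or $Y^*Y$ adds one summation index of each kind. By Lemma
\ref{lem:trunc}, the series converges uniformly and
\begin{equation}\label{eq:Psi}
\|\Psi(Y)\|_*\le\Big(\frac1{(1-h)^2}-1\Big)\|Z\|_*
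+\frac{3.11k^2}{(1-h)^2}\|Y\|_*\le0.004\|Z\|_*+3.13k^2\|Y\|_*.
\end{equation}
In particular $\|\Psi(Y)\|\le0.01\|X\|$. By Brouwer's theorem, the map
$Y\mapsto-X-\Psi(Y)$ has a fixed point in the ball. From now on $Y$ is such a
point, so that $Z+\Psi(Y)=0$.

We claim that the $G_{pq}$ of Theorem \ref{thm:grid} are the rotations of the
algorithm. Let $Y_0$ be the leading $p\times q$ submatrix of $Y$, and put
$U=[x_1^q,\ldots,x_p^q]$ and $V=[z_1^p,\ldots,z_q^p]$. The vectors $u_p^q$ and
$v_q^p$ are positive multiples of the last columns of $U(U^*U)^{-1}$ and
$V(V^*V)^{-1}$. So $(u_p^q)^*\mathcal Bv_q^p$ is a positive multiple of the
$(p,q)$ entry of
\[
(I+Y_0Y_0^*)^{-1}\,U^*\mathcal BV\,(I+Y_0^*Y_0)^{-1}.
\]
Here $U^*\mathcal BV$ is the expression $Z+H$ formed from the leading
submatrices of $X,Y,F_1,F_2$. Expanding the inverses shows that the entry in
question is $(Z+\Psi(Y))_{pq}=0$.

Suppose that the claim holds for all pivots before $(p,q)$. Then $G_{pq}$
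diagonalizes the current $2\times2$ pivot block. Since
$\|\mathcal B-(I\oplus0)\|_2<0.05$ and $\|Y\|_2<0.05$, the resulting diagonal
entries satisfy $(u_p^q)^*\mathcal Bu_p^q>0.9$ and
$(v_q^p)^*\mathcal Bv_q^p<0.1$. They are distinct, so the first column of the
Jacobi rotation is a right multiple of a column of $G_{pq}$ by a unit
quaternion. Its first entry is real and at least $1/\sqrt2$, whereas
$|s|<0.1$ in $G_{pq}$. Thus it equals the first column of $G_{pq}$, and the two
rotations coincide. This proves the claim.

Hence $W$ is given by (\ref{eq:W}), which yields the bounds for $W_{12}$ and
$W_{21}$. From (\ref{eq:Psi}) and $Z=-\Psi(Y)$ we get
$\|Z\|_*\le3.15k^2\|Y\|_*$, and then $\|Y\|_*\le1.01\|X\|_*$. Since
$X'=N_1^*(Z+H)N_2$,
\[
\|X'\|_*\le(3.15+3.11)k^2\|Y\|_*\le6.4k^2\|X\|_*.
\]
Finally, multiplying out $W^*(\mathcal B-I)W$ and $W^*\mathcal BW$ gives
\[
F_1'=N_1^*(F_1-ZY^*-YX^*+YF_2Y^*)N_1,\qquad
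F_2'=N_2^*(F_2+Y^*Z+X^*Y+Y^*F_1Y)N_2.
\]
Therefore $\|F_i'\|\le\|F_i\|+2\|X\|\|Y\|\le\|F_i\|+2.02\|X\|^2$.
\end{proof}

We can now state the main result. The matrix $\Lambda$, the weights and the
norm are the same before and after the sweep.

\begin{theorem}\label{thm:main}
Let $B$ and $B'$ be the Gram matrices at the beginning and at the end of a
sweep of Algorithm \ref{alg}. If $\kappa:=\kappa(B)\le1/30$, then
\[
\kappa(B')\le7\kappa^2,\qquad
\mu_\al(B')\le3\kappa\,\mu_\al(B)\quad(1\le\al\le r),\qquad
\off(B')\le\tfrac53\,\kappa\,\off(B).
\]
Consequently, the off-norm after $j$ sweeps is at most
$(7\kappa)^{2^j-1}\off(B)$.
\end{theorem}
\begin{proof}
Put $k=1.2\kappa\le1/25$ and $\eta=6.4k^2\le0.256k$. Let $B^{(\ell)}$ be the
Gram matrix after $\ell$ of the steps (\ref{eq:steps}), and let $M^{(\ell)}$ be
the entrywise maximum of $M(B^{(0)}),\ldots,M(B^{(\ell)})$.

We first show by induction that $\kappa(M^{(\ell)})\le k$. This is clear for
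$\ell=0$. Assume it for $\ell$, and write $M=M^{(\ell)}$ and
$T=(1.01\phi_{\al\be}M_{\al\be})$. Consider any of the first $\ell+1$ steps. A
step $(\al,\al)$ preserves the norms of all blocks of $E$, whatever its angles.
Before a step $(\al,\be)$ with $\al<\be$, (\ref{eq:kappa}) and Lemma
\ref{lem:diag} give
\[
L_\al L_\be\|E_{\al\be}\|^2\le(L_\al\wh M_{\al\be})(L_\be\wh M_{\be\al})
\le k^2g_\al g_\be,\qquad
L_\al\|E_{\al\al}\|\le\frac{k^2g_\al}{1-k}\le1.05k^2g_\al,
\]
and likewise for $E_{\be\be}$. So Theorem \ref{thm:two} applies to the
principal submatrix on the blocks $\al,\be$. The step has the following
effects, and the same ones with $\al$ and $\be$ exchanged.
\begin{itemize}
\item[(i)] The new $\|E_{\al\be}\|_*$ is at most $\eta$ times the old one.
\item[(ii)] For $\ga\ne\al,\be$, the block $E_{\al\ga}=E_{\ga\al}^*$ becomes
$W_{\al\al}^*E_{\al\ga}+W_{\be\al}^*E_{\be\ga}$. So $\|E_{\al\ga}\|_*$ grows by
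at most $T_{\al\be}\|E_{\be\ga}\|_*$.
\item[(iii)] $\|E_{\al\al}\|$ grows by at most $2T_{\al\be}M_{\al\be}$.
\end{itemize}
The other blocks do not change, and each pair $\{\al,\be\}$ occurs once.
Summing the increments, we find
\begin{equation}\label{eq:boot}
M^{(\ell+1)}\le M(B)+TM+MT.
\end{equation}
By Lemma \ref{lem:alg},
$\kappa(M^{(\ell+1)})\le\kappa+4.04k^2\le1.194\kappa\le k$, which completes the
induction.

From now on $M$ and $T$ refer to the whole sweep. By (\ref{eq:boot}) and Lemma
\ref{lem:alg}, $\mu_\al(M)\le\mu_\al(B)+2.02k\mu_\al(M)$, and so
\begin{equation}\label{eq:mu}
\mu_\al(M)\le1.088\,\mu_\al(B).
\end{equation}
Split $M(B')=M_d+M_o$ into its diagonal and off-diagonal parts. Summing the
increments of each block after its own step gives $M_o\le\eta M+TM+MT$. Hence
\[
\kappa(M_o)\le\eta k+4.04k^2\le6.2\kappa^2,\qquad
\mu_\al(M_o)\le1.088(\eta+2.02k)\mu_\al(B)\le3\kappa\mu_\al(B).
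\]
As $\kappa(B')\le1/25$, Lemma \ref{lem:diag} gives
$(M_d)_{\al\al}\le\mu_\al(B')/24$. Thus $\mu_\al(B')=\mu_\al(M_o)$, and
$\kappa(M_d)=\max_\al L_\al(M_d)_{\al\al}/g_\al\le\kappa(B')/24$. It follows
that $\kappa(B')\le\frac{24}{23}\kappa(M_o)\le7\kappa^2$. This proves the first
two inequalities.

We turn to the off-norm. For $\al\ne\be$, let $K_{\al\be}$ be the largest value
of $\|E_{\al\be}\|_F$ over all $B^{(\ell)}$, and let $K^0_{\al\be}$ be its
initial value. Put $K_{\al\al}=K^0_{\al\al}=0$. By (i) and (ii),
$K\le K^0+TK+KT$. Since $\|T\|_2\le1.01k$, we get
$\|K\|_F\le1.088\,\off(B)$. Let $K_-$ be the strictly lower triangular part of
$K$. Directly after step $(\al,r)$ we have, for $\ga>\al$,
\[
\|E_{\al\ga}\|_F\le\eta K_{\al\ga}+\sum_{\be>\ga}T_{\al\be}K_{\be\ga}
=(\eta K_-^T+TK_-)_{\al\ga}.
\]
As in \cite{W62}, the later steps only multiply
$[E_{\al,\al+1},\ldots,E_{\al r}]$ from the right by unitary matrices. So
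$E'=B'-\Lambda$ satisfies
\[
\Big(\sum_{\al\ne\ga}\|E'_{\al\ga}\|_F^2\Big)^{1/2}
\le\sqrt2\,(\eta+1.01k)\|K_-\|_F=(\eta+1.01k)\|K\|_F\le1.66\,\kappa\,\off(B).
\]
By Lemma \ref{lem:diag}, adding the diagonal blocks increases the left side by
a factor of at most $(1+24^{-2})^{1/2}<1.001$. Hence
$\off(B')\le\|E'\|_F\le\frac53\kappa\,\off(B)$.

Finally, $7\kappa(B')\le(7\kappa)^2$ and $\kappa(B')\le1/30$, so the last claim
follows by induction on $j$.
\end{proof}

Three choices of norm and weights give the following bounds.

\begin{corollary}\label{cor}
In each of the following cases $\kappa(B)\le1/30$ for a suitable norm and
suitable weights, so that Theorem \ref{thm:main} applies to all later sweeps.
\begin{itemize}
\item[{\rm(1)}] If $\eps(B)=\max_{\al,\be}\|E_{\al\be}\|_2\le g/(60(1+\ln n))$,
then both inequalities in {\rm(\ref{eq:new})} hold.
\item[{\rm(2)}] If $\nu=\max_\ga(\sum_\be\|E_{\be\ga}\|_F^2)^{1/2}\le g/55$,
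then $\off(B')\le3.1(\nu/g)\,\off(B)$.
\item[{\rm(3)}] Let $A$ have full column rank, and let $g_\rel>0$ be such that
$\lambda_\al\ge(1+g_\rel)\lambda_\be$ whenever $\lambda_\al>\lambda_\be$. Put
\[
\eps_\rel(B)=\max_{\al,\be}\frac{\|E_{\al\be}\|_2}{\sqrt{\lambda_\al\lambda_\be}},
\qquad C=n+\frac{2(1+\ln n)}{g_\rel}.
\]
If $C\eps_\rel(B)\le1/30$, then $\eps_\rel(B')\le3C\eps_\rel(B)^2$.
\end{itemize}
\end{corollary}
\begin{proof}
The $j$-th distinct eigenvalue on either side of $\lambda_\al$ is at distance
at least $jg$ from it. Hence $\sum_\be\phi_{\al\be}\le2(1+\ln n)/g$ and
$\sum_\be\phi_{\al\be}^2\le\pi^2/(3g^2)$. Also
$L_\al\le\min\{n,2(1+\ln n)\}$. With unit weights, the spectral norm gives
$\kappa(B)\le2(1+\ln n)\eps(B)/g$ and $\eps(B)=\max_\al\mu_\al(B)$, while the
Frobenius norm gives $\kappa(B)\le\pi\nu/(\sqrt3g)$. This proves (1) and (2).

For (3), take the spectral norm and $w_\al=\sqrt{\lambda_\al}$. Then
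$\eps_\rel(B)=\max_\al\mu_\al(B)/\lambda_\al$. If $\lambda_\be$ is the $j$-th
distinct eigenvalue on either side of $\lambda_\al$, then
$\phi_{\al\be}\lambda_\be\le1+1/(jg_\rel)$. So $\kappa(B)\le C\eps_\rel(B)$,
and the bound for $\mu_\al(B')$ gives the claim.
\end{proof}

\begin{remark}\upshape
Adjacency can be arranged by sorting the columns once by length and ordering
$\Lambda$ in the same way. The Weyl and Wielandt--Hoffman inequalities, applied
to the real counterpart, then give $\|E\|_2\le2\|B-\diag(B)\|_2$ and
$\|E\|_F\le\sqrt2\,\off(B)$. Moreover, $\eps(B)\le\|E\|_2$ and
$\nu\le\min\{\|E\|_F,\sqrt{n_{\max}}\|E\|_2\}$, where $n_{\max}=\max_\al n_\al$.
For sorted columns, Theorem \ref{thm:main} therefore applies as soon as
\[
\|B-\diag(B)\|_2\le\frac{g}{\min\{120(1+\ln n),\,110\sqrt{n_{\max}}\}}.
\]
Part (2) also gives $\off(B')\le4.4\,\off(B)^2/g$ for sorted columns with
$\off(B)\le g/78$. These constants are worse than those in (\ref{eq:old}). Our
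gain is in the dependence on $n$.
\end{remark}

Finally, for simple singular values the hypothesis can be checked without
knowing $\Lambda$. The proof is the scaled Gerschgorin argument of \cite{W65}.

\begin{proposition}\label{prop:test}
Let $\eps>0$. Suppose that the $b_{pp}$ are distinct, that $|b_{pq}|\le\eps$
for $p\ne q$, and that
$\omega=\eps\max_p\sum_{q\ne p}|b_{pp}-b_{qq}|^{-1}\le1/31$. Then the
eigenvalues of $B$ are simple and can be numbered so that
$|\lambda_p-b_{pp}|\le2\omega\eps$. With unit weights,
$\kappa(B)\le\omega/(1-4\omega^2)\le1/30$.
\end{proposition}
\begin{proof}
Fix $p$, and put $x_p=1$ and $x_q=2\eps/|b_{pp}-b_{qq}|$ for $q\ne p$. Let
$(\lambda,z)$ be an eigenpair of $\diag(B)+t(B-\diag(B))$, $0\le t\le1$, and
let $q$ maximize $|z_q|/x_q$. Then
$|\lambda-b_{qq}|\le\eps\sum_{i\ne q}x_i/x_q$. This radius is at most
$2\omega\eps$ if $q=p$, and at most $(\frac12+\omega)|b_{pp}-b_{qq}|$
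otherwise. Since $\eps\le\omega|b_{pp}-b_{qq}|$ for $q\ne p$, the interval
around $b_{pp}$ is disjoint from the others. By continuity in $t$ it contains
exactly one eigenvalue $\lambda_p$ of $B$. Now
$|\lambda_p-\lambda_q|\ge(1-4\omega^2)|b_{pp}-b_{qq}|$, and all entries of $E$
have modulus at most $\eps$. The bound on $\kappa(B)$ follows.
\end{proof}

\section{Examples}\label{sec4}
In this section, we test the limits of our results on two families of real
matrices. Both are treated analytically. The first shows that the logarithm in
the conclusions of (\ref{eq:new}) is necessary, for all $\eps$ up to a constant
multiple of the admissible radius.

\begin{example}\label{ex:1}\upshape
Let $n=3h$, and let $P,Q,R$ be the first, second and last $h$ indices. Put
\[
(d_1,\ldots,d_n)=(1,3,\ldots,2h-1,\ \ 2h+1,2h+2,\ldots,3h,\ \ 2,4,\ldots,2h).
\]
Let $S$ be the symmetric matrix with $S_{pj}={\rm sign}(d_p-d_j)$ and
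$S_{qj}=1$ for $p\in P$, $q\in Q$, $j\in R$, and with zeros elsewhere on and
above the diagonal. We take $B=\diag(d_1,\ldots,d_n)+\eps S$.
\end{example}

\begin{theorem}\label{thm:low}
There is an absolute constant $c_0>0$ with the following property. For all
$h\ge1$ and $0<\eps\le c_0/\ln n$, the matrix of Example \ref{ex:1} is positive
definite with simple eigenvalues. When these are ordered like the $d_p$, we
have $\frac12\le g\le2$, $\eps(B)=\eps$, and
\[
\eps(B')\ge\tfrac14\,\eps^2\ln n,\qquad
\off(B')\ge\tfrac16\,(\eps\ln n)\,\off(B).
\]
\end{theorem}
\begin{proof}
Put $x=\eps\ln n\le c_0$. All implied constants are absolute. For small $c_0$,
Proposition \ref{prop:test} applies with $\omega\le4x$. It gives
$|\lambda_p-d_p|\le8x\eps$, and hence the statements about the spectrum, $g$
and $\eps(B)$.

By (\ref{eq:mu}), the entries of $E$ stay $O(\eps)$ during the sweep. So the
rotation at a pivot $(p,j)$ with current value $b$ has
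$s=(1+O(\eps))\,b/(d_j-d_p)$ and $1-c\le s^2$. The sum of $|s|$ over the
rotations that involve a given index is $O(x)$. Consequently each off-diagonal
entry $b_{ij}$ equals $\eps S_{ij}+O(x\eps)$ before its own rotation, and is
$O(x\eps)$ afterwards.

Fix $p\in P$ and $q\in Q$. After $b_{pq}$ is annihilated, each rotation $(p,j)$
with $j>q$ replaces it by $cb_{pq}-sb_{jq}$. At that moment neither $b_{pj}$
nor $b_{jq}$ has been annihilated, so
\[
-sb_{jq}=\frac{\eps^2S_{pj}S_{jq}}{d_p-d_j}
+O\Big(\frac{x\eps^2}{|d_p-d_j|}\Big).
\]
The error terms and the factors $c$ contribute $O(x^2\eps)$ in total. The later
rotations mix $b_{pq}$ only with entries of row $p$ that have already been
annihilated. They also contribute $O(x^2\eps)$. Therefore
\[
b'_{pq}=\eps^2\sum_{j\in R}\frac1{|d_p-d_j|}+O(x^2\eps).
\]
The sum is at least
$\sum_{i=1}^h(2i-1)^{-1}\ge\frac12\ln(2h+1)\ge\frac13\ln n$. For small $c_0$ we
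get $b'_{pq}\ge x\eps/4$ for all $p\in P$ and $q\in Q$. Thus
$\off(B')\ge\sqrt2\,hx\eps/4$, while $\off(B)=2h\eps$.
\end{proof}

In this example the hypothesis of (\ref{eq:old}) holds only for $\eps=O(1/n)$,
and its contraction factor has order $n\eps$. Corollary \ref{cor} applies up to
$\eps$ of order $1/\ln n$ and gives the true order $\eps\ln n$.

The second example shows that (\ref{eq:old}) fails without adjacency, which is
the reason why we keep the assumption made in \cite{H91}.

\begin{example}\label{ex:2}\upshape
Let $B=xx^T+2yy^T$ with $x=(0,1,t,0)^T$, $y=(t,0,t,1)^T$ and small $t>0$. The
eigenvalues are $0$, $0$, $1+O(t^2)$ and $2+O(t^2)$. The double eigenvalue
belongs to positions $1$ and $3$, and $\off(B)=O(t)$. We have
$b_{12}=b_{24}=0$, $b_{23}=t$, $b_{11}=b_{13}=2t^2$ and $b_{33}=3t^2$.

The rotation $(1,2)$ is the identity. The rotation $(1,3)$ has $\tau=1/4$, so
its sine $s_0>0$ does not depend on $t$, and it makes $b_{12}=-s_0t$. The
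rotation $(1,4)$ multiplies this entry by $c\ge1/\sqrt2$. The remaining
rotations preserve the length of the off-diagonal part of row $1$. Hence
$\off(B')\ge s_0t$, which contradicts (\ref{eq:old}) for small $t$. In
\cite{MB18} the cycle is counted from some rotation $d\ge1$. For that
formulation, take $[3]\oplus B$ and $d=1$, since all rotations involving the
added index are identities.
\end{example}

\section{Conclusions}\label{sec5}
We have shown that the one-sided row-cyclic Jacobi method converges
quadratically once every block of $A^*A-\Lambda$ has spectral norm at most
$g/(60(1+\ln n))$, where equal values in $\Lambda$ are adjacent. The
multiplicities are arbitrary, and the contraction factor has the optimal
dependence on $n$ in terms of these block norms. For bounded multiplicities, a
condition $\|A^*A-\Lambda\|_2\le cg$ with $c$ independent of $n$ is also
sufficient. We do not know whether this remains true for unbounded
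multiplicities.

\end{document}
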